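# Coded Compressive Sensing Beyond the Plotkin Bound: A Mask-and-Recover Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many noiseless one-bit sawtooth measurements are needed to recover every binary signal of length $n$ and weight at most $k$, when $k$ is proportional to $n$. With the lattice sensing matrices of Lee and Hong, the measurements form a syndrome, so at least $n-2\log(n+1)$ of them are needed once $k\ge n/4$. We show that real sensing matrices overcome this limit with the same quantizer. For $0<\varepsilon\le 1/8$, $k\le(1/2-\varepsilon)n$ and large $n$, it suffices to take $(1-c\varepsilon^2/\log^5(1/\varepsilon))n$ measurements, where $c>0$ is an absolute constant. This saving is optimal up to the polylogarithmic factor, and the density up to which constant-factor compression is possible doubles from $1/4$ to $1/2$. At every fixed density below $1/4$, we also obtain a measurement rate strictly below the Gilbert–Varshamov rate. The constants are very small, and the results are asymptotic.

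## I. Introduction

Compressive sensing seeks to identify a sparse signal from a small number of linear measurements. Over a finite field, this is the problem of finding an error pattern from its syndrome, and parity-check matrices are the natural sensing matrices [2], [3].

Physical measurements, however, are real numbers that must be quantized, in the extreme case to one bit [4]. Boufounos [5] showed that a periodic quantizer can use its bits far more efficiently than a monotone one. Lee and Hong [1] combined a periodic quantizer, the *sawtooth transform*, with a sensing matrix whose columns are lattice codewords. This turns the real measurements into a syndrome. For binary signals and noiseless one-bit measurements, their scheme recovers every $k$-sparse signal from $2k\lceil\log n\rceil$ measurements [1, Remark 4]. Throughout, logarithms are binary and $h$ is the binary entropy function.

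Better codes improve this count, but only up to a point [6]. BCH codes give $k\lceil\log(n+1)\rceil$. For $k=\delta n$ with $\delta<1/4$, the Gilbert–Varshamov (GV) bound gives $h(2\delta)n+o(n)$, and to our knowledge no smaller rate was known. The improvements of the binary GV bound in [7], [8] amount to $O(\log n)$ bits of redundancy. For the random real matrices of [5], a union bound over pairs of signals requires about $2h(\delta)n$ measurements, which is more. For $\delta\ge1/4$, the Plotkin bound rules out constant-factor compression by any syndrome. Counting, in contrast, requires only about $h(\delta)n$ measurements for all $\delta<1/2$.

The question we ask is whether these limits come from the sawtooth quantizer or from the lattice structure of the matrix. We show that real matrices go beyond both of them, for binary signals and noiseless one-bit measurements.

- At density $1/2-\varepsilon$, the optimal fraction of measurements saved is $\varepsilon^{2+o(1)}$ as $\varepsilon\to0$ (Theorem 1 and Proposition 1). For lattice matrices, this fraction is zero.
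- At every fixed density $\delta\in(0,1/4)$, a measurement rate strictly below $h(2\delta)$ is achievable (Theorem 2).

We call the method *mask-and-recover*. A row with fractional entries produces a nonlinear bit of the signal, and its integer part adds any desired parity to that bit. Parities that must be measured anyway can therefore serve as masks in a nonlinear computation. The decoder first reads the result of the computation without knowing the masks. It then uses the result to recover part of the signal, and from that part it recovers the masks.

Several ingredients are borrowed. The masked computations are the perfect randomized encodings of Ishai and Kushilevitz [10] and of Applebaum, Ishai and Kushilevitz [11]. Computing with bits that already hold data is the idea behind catalytic computation [12]. We also use side information to resolve a decoding list [13], enumerative coding [14], and variable-to-fixed-length coding [15]. Our contribution is to realize masked computations by sawtooth measurements, and to design worst-case compressors small enough for the signal itself to supply the masks.

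## II. Coded Compressive Sensing Problem

In this section, we state the model and its known limits, and we prepare two tools for constructing sensing matrices.

### A. Signal Model

Let $\Sigma_k=\{\mathbf x\in\{0,1\}^n:|\mathbf x|\le k\}$, where $|\mathbf x|$ is the Hamming weight. The two-level quantizer of [1] rounds to the nearest multiple of $\tau/2$ and reduces modulo $\tau$. For a sensing matrix $\mathbf\Phi=(\tau/2)\mathbf A$, the noiseless measurement equation is therefore

$$\mathbf y=S(\mathbf A\mathbf x),\qquad S(t)=\lfloor t+1/2\rfloor \bmod 2,$$

with $S$ applied to each component. No dither is used. Let $M(n,k)$ be the least $m$ for which some $\mathbf A\in\mathbb R^{m\times n}$ makes this map injective on $\Sigma_k$. The lattice matrices of [1] have integer $\mathbf A$.

### B. Limits of Lattice Sensing Matrices

The following facts are standard. Part (b) covers lattice matrices and all other additive schemes, such as those based on Bose–Chowla sets [9].

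**Proposition 1.**

(a) *For $0<\varepsilon<1/2$ and $k=\lfloor(1/2-\varepsilon)n\rfloor$, we have $M(n,k)\ge(1-4\varepsilon^2)n-O(\log n)$.*

(b) *Let $k\ge n/4$. If a homomorphism $\psi$ from $\mathbb Z^n$ to a finite abelian group $G$ is injective on $\Sigma_k$, then $\log|G|\ge n-2\log(n+1)$. In particular, an integer matrix $\mathbf A$ needs at least $n-2\log(n+1)$ rows.*

*Proof.* Part (a) follows from $2^m\ge|\Sigma_k|$ and $h(q)\ge4q(1-q)$.

For (b), there is a set of at least $2^n/((n+1)|G|)$ binary words with a common weight and a common image under $\psi$. Suppose that two of them are at distance at most $2k$. Deleting their common ones gives two distinct elements of $\Sigma_k$ with the same image, a contradiction. Hence all distances exceed $n/2$. The corresponding $\pm1$ vectors have pairwise negative inner products, so there are at most $n+1$ of them. ∎

### C. Nonlinear Bits from the Scalar Quantizer

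We use three kinds of functions of $\mathbf x\in\{0,1\}^n$.

- A *measurement* is $S(\langle\mathbf v,\mathbf x\rangle)$ with $\mathbf v\in\mathbb R^n$.
- A *parity* is $\langle\mathbf v,\mathbf x\rangle\bmod2$ with $\mathbf v\in\{0,1\}^n$.
- A *comparison* is $\mathbb 1\{\langle\mathbf v,\mathbf x\rangle\ge T\}$, where $\mathbf v$ is a nonnegative integer vector, $T$ is a positive integer, and $\|\mathbf v\|_1<3T$.

Since $S(t+j)\equiv S(t)+j\pmod 2$ for integers $j$, *a measurement plus a parity is again a single measurement*.

**Lemma 1.** *A nonempty product of at most three parities and at most one comparison is a sum modulo 2 of at most 30 measurements. These measurements involve only the coordinates used by the factors.*

*Proof.* Let $q_1,\dots,q_4$ be nonnegative integers, and put $q_I=\sum_{i\in I}q_i$. The polynomial $\binom{q+2}{4}$ has leading term $q^4/24$, so its fourth mixed difference is

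$$\sum_{I\subseteq\{1,2,3,4\}}(-1)^{4-|I|}\binom{q_I+2}{4}=q_1q_2q_3q_4 .$$

By Lucas' theorem, $\binom{q+2}4\equiv\lfloor(q+2)/4\rfloor\equiv S(q/4)\pmod 2$. Thus

$$q_1q_2q_3q_4\equiv\sum_{I\ne\emptyset}S(q_I/4)\pmod 2. \tag{1}$$

If $q_4=\lfloor t\rfloor$ for a real $t\ge 0$, replacing $q_4$ by $t$ changes no term on the right.

Take $q_1,q_2,q_3$ to be the integer linear forms of the parities, with repetitions if necessary. If there is no comparison, take $q_4=q_1$. Otherwise, its linear form $s=\langle\mathbf v,\mathbf x\rangle$ lies in $[0,3T)$, so

$$\mathbb 1\{s\ge T\}\equiv\lfloor s/T\rfloor+\lfloor s/(2T)\rfloor\pmod2 .$$

We then apply (1) twice, with $t=s/T$ and with $t=s/(2T)$. Finally, a comparison with no parity factor equals $S(s/(2T))$. ∎

### D. Masked Encodings

Let $f:\mathbb F_2^s\to\mathbb F_2^t$. An *encoding of $f$ with $d$ masks* is a map $\hat f:\mathbb F_2^s\times\mathbb F_2^d\to\mathbb F_2^{t+d}$ with two properties:

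1. the output $\hat f(\mathbf w,\mathbf a)$ determines $f(\mathbf w)$;
2. the output and the input $\mathbf w$ together determine $\mathbf a$.

Encodings with disjoint masks can be concatenated. Also, an encoding of $\hat f$, regarded as a function of $(\mathbf w,\mathbf a)$, is an encoding of $f$. Both facts follow directly from the definition.

For example, a sum $v_1+\dots+v_T$ modulo $2^e$ has the *chain encoding*

$$\big(v_i+a_i-a_{i-1}\bmod 2^e\big)_{i=1}^T,\qquad a_0=a_T=0, \tag{2}$$

whose masks are the $(T-1)e$ binary digits of $a_1,\dots,a_{T-1}$.

A *branching program* is a directed acyclic graph in which each nonterminal vertex reads one input bit and follows the corresponding outgoing edge. Its value is 1 if the path from the start reaches the accepting terminal. The next lemma is from [10], [11]. We include its short proof.

**Lemma 2.** *A bit computed by a branching program with $s+1$ vertices has an encoding with $O(s^2)$ outputs, given by polynomials over $\mathbb F_2$ with $O(s^3)$ monomials in total. Each monomial contains at most one input bit and at most two masks.*

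*Proof.* Order the vertices topologically, with start $0$ and accepting terminal $s$. At a vertex reading $w_i$, label the two edges by $w_i$ and $1+w_i$. Let $\mathbf E$ be the resulting adjacency matrix over $\mathbb F_2$.

Delete column $0$ and row $s$ from $\mathbf I+\mathbf E$ to obtain an $s\times s$ matrix $\mathbf L$. It has ones on the subdiagonal and zeros below it. By the cofactor formula, $\det\mathbf L$ is the $(0,s)$ entry of $(\mathbf I+\mathbf E)^{-1}=\sum_j\mathbf E^j$. This entry counts accepting paths, so it is the value of the program.

Let $\mathbf U$ be upper triangular, with ones on the diagonal and masks above it. Let $\mathbf V$ be the identity matrix with masks inserted above the diagonal in its last column. Then $\mathbf{ULV}$ has the same shape and determinant as $\mathbf L$. We output its $s(s+1)/2$ entries on or above the diagonal. This is one more than the number of masks, and property 1 holds.

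For property 2, let $\mathbf L'$ consist of the first $s-1$ columns of $\mathbf L$. The last $s-1$ rows of $\mathbf L'$ form an invertible matrix, and the first column of $\mathbf U$ is fixed. Hence $\mathbf U\mathbf L'$ determines $\mathbf U$. The last column of $\mathbf{ULV}$ then determines $\mathbf V$, since $\mathbf L'$ has full column rank.

Entries in the last column have $O(s^2)$ monomials each, and the other entries have $O(s)$. ∎

## III. Main Results

In this section, we give two sufficient conditions for the exact recovery of all binary signals of bounded weight. The first is our main result.

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that, for $0<\varepsilon\le1/8$, $n\ge C_0\varepsilon^{-4}\log^{10}(1/\varepsilon)$ and $k\le(1/2-\varepsilon)n$,*

$$M(n,k)\le\left(1-\frac{c\,\varepsilon^2}{\log^5(1/\varepsilon)}\right)n .$$

*Proof.* Let $K=\lceil\log(1/\varepsilon)\rceil\ge3$. Let $b$ be a power of two with

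$$CK^54^K\le b<2CK^54^K,$$

where $C$ is a sufficiently large absolute constant. Choose $C_0$ so that $n\ge b^2$. Pad $\mathbf x$ with zeros and divide it into $N=\lceil n/b\rceil$ blocks of length $b$.

Steps 1 and 2 describe $\mathbf x$ by $Nb-11N$ bits, most of which are parities. Steps 3 and 4 show that the same information can be obtained from at most $Nb-11N+b$ measurements.

### A. Step 1: Description of a Block

The excess of zeros in $\mathbf x$ may be spread evenly or concentrated in a few places. We therefore work at several scales.

**The tree.** Divide a block repeatedly into four equal parts, to obtain a tree with levels $0,\dots,K-3$. For a node $B$ at level $\ell$, we have $|B|=b4^{-\ell}$. Set

$$\theta_B=2^{\ell-K},\qquad e_B=2(K-\ell),\qquad r_B=e_B+120 .$$

Let $\nu\le4^K$ be the number of nodes in one tree, and let $r=\sum_Br_B$. For large $C$, we have $r\le b/2$.

The *bias* of a word $\mathbf v\in\{0,1\}^B$ is $\beta(\mathbf v)=1-2|\mathbf v|/|B|$. Put $\omega(B)=\beta(\mathbf x_B)/\theta_B$. The *state* of $B$ is

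- *low* if $\omega(B)\le1$;
- *high* if $\omega(B)>4$ and $B$ is not a leaf;
- *middle* otherwise.

Leaves have $\theta_B=1/8$, so every middle node satisfies $1<\omega(B)\le8$. Each of the inequalities defining the state tests $|\mathbf x_B|$ against a threshold of at least $3|B|/8$. Thus the state is determined by at most two comparisons.

A node is *visited* if all its proper ancestors are high. A visited node is *split* if it is high, and *selected* if it is middle. The selected nodes are pairwise disjoint.

**The codes.** Working down the tree, choose pairwise disjoint sets $I_B\subseteq B$ of size $r_B$. Choose also maps $\pi_B:B\to\mathbb F_2^{r_B}$ such that

- $\pi_B$ takes every value equally often;
- $\pi_B$ maps $I_B$ onto the standard basis;
- $\pi_B$ vanishes on $B\cap I_{B'}$ for every proper ancestor $B'$.

This is possible for large $C$. Indeed, each value must be taken $|B|2^{-r_B}=b4^{-K}2^{-120}$ times, while at most $K(2K+120)$ coordinates have prescribed values.

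For $\mathbf z\in\mathbb F_2^{r_B}$, let $\mathbf c_B(\mathbf z)$ have entries $\langle\mathbf z,\pi_B(i)\rangle$ for $i\in B$ and zeros elsewhere. These words form a repeated Hadamard code $\mathcal C_B$, whose nonzero words all have weight $|B|/2$.

On $I_B$, only the codes of $B$ and its ancestors can be nonzero. Solving from the root downward therefore gives a unique decomposition of the block as

$$\mathbf u\oplus\bigoplus_B\mathbf c_B(\mathbf z_B), \tag{3}$$

where $\mathbf u$ vanishes on all the sets $I_B$. We identify $\mathbf u$ with its other $b-r$ bits. The decomposition is linear, so every bit of $\mathbf u$ and of each $\mathbf z_B$ is a parity of the block.

**Ranks.** Order the coset $\mathbf x_B\oplus\mathcal C_B$ by increasing weight, breaking ties lexicographically. Let $\operatorname{rank}(B)$ be the number of words that precede $\mathbf x_B$. If $i(\mathbf c)$ denotes the first nonzero position of $\mathbf c$, then

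$$\operatorname{rank}(B)=\sum_{\mathbf c\in\mathcal C_B\setminus\{\mathbf 0\}}\mathbb 1\Big\{2\sum_{i:\,c_i=1}x_i+x_{i(\mathbf c)}\ge\frac{|B|}2+1\Big\}. \tag{4}$$

Every term of this sum is a comparison.

The functions $i\mapsto(-1)^{c_i}$, for $\mathbf c\in\mathcal C_B$, are orthonormal under the uniform measure on $B$. Bessel's inequality gives $\sum_{\mathbf c}\beta(\mathbf x_B\oplus\mathbf c)^2\le1$. If $B$ is selected, then $\mathbf x_B$ and all its predecessors have bias greater than $\theta_B$. Hence

$$\operatorname{rank}(B)<\theta_B^{-2}=2^{e_B}\qquad\text{for every selected }B .$$

**Header and tail.** Write $\mathbf z_B=(\mathbf z_B',\mathbf z_B'',\mathbf z_B''')$, with parts of lengths $e_B$, $8$ and $112$. The *header* $\mathbf D$ of the block contains the state of the root, in two bits, and two fields for each node $B$:

- an $e_B$-bit field $\rho_B$, equal to $\operatorname{rank}(B)$ if $B$ is selected and to $\mathbf z'_B$ otherwise;
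- an 8-bit field, listing the states of the four children if $B$ is split and equal to $\mathbf z''_B$ otherwise.

The header has length $d_0=2+r-112\nu$. The *tail* $\mathbf W\in\mathbb F_2^{120\nu}$ consists of the pairs

$$\big(\mathbb 1\{B\text{ split}\}\,\mathbf z''_B,\ \ \mathbb 1\{B\text{ not selected}\}\,\mathbf z'''_B\big).$$

*The triple $(\mathbf u,\mathbf D,\mathbf W)$ determines the block.* Reading $\mathbf D$ from the root gives the states of all visited nodes. Then $\mathbf D$ and $\mathbf W$ give $\mathbf z_B$ for every unselected node. By (3) and the disjointness of the selected nodes, we know the block outside those nodes, and we know $\mathbf x_B$ modulo $\mathcal C_B$ on each of them. The rank identifies $\mathbf x_B$ in its coset.

### B. Step 2: Compression of the Tails

Let $n_{\rm sel}(B)$ and $n_{\rm spl}(B)$ count the selected and split nodes in the subtree of a visited node $B$. We claim that

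$$7n_{\rm sel}(B)-n_{\rm spl}(B)\ge\omega(B)-1 .$$

For a low node, the left side is $0$ and $\omega(B)\le1$. For a middle node, it is $7$ and $\omega(B)\le8$. For a high node, the values of $\omega$ at the four children sum to $2\omega(B)$. By induction, the left side is then at least $2\omega(B)-5\ge\omega(B)-1$. This proves the claim.

The $N$ blocks have average bias at least $2\varepsilon$, and each root has $\theta_B=2^{-K}\le\varepsilon$. Summing the claim over the roots shows that the total counts satisfy

$$7n_{\rm sel}-n_{\rm spl}\ge N. \tag{5}$$

Call the list of states of all visited nodes the *pattern* of $\mathbf x$. Listing the states from the roots downward gives a prefix-free description of length $2N+8n_{\rm spl}$. By Kraft's inequality,

$$\sum_{\text{patterns}}2^{-2N-8n_{\rm spl}}\le1. \tag{6}$$

Given the pattern, the concatenated tail $(\mathbf W_1,\dots,\mathbf W_N)$ is supported on a known set. By (5), the size of this set is

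$$112\nu N+8n_{\rm spl}-112n_{\rm sel}\le(112\nu-16)N-8n_{\rm spl}.$$

Let $\mathbf H$ be a uniformly random binary matrix with $(112\nu-13)N$ rows and $120\nu N$ columns. Its columns in this set are dependent with probability at most $2^{-3N-8n_{\rm spl}}$. By (6), with probability at least $1-2^{-N}$ they are independent for every pattern arising from $\Sigma_k$. Fix such an $\mathbf H$.

The headers and $\mathbf H(\mathbf W_1,\dots,\mathbf W_N)$ now determine all the tails. Together with the vectors $\mathbf u$ of the blocks, they determine $\mathbf x$. Their total length is

$$N(b-r)+Nd_0+(112\nu-13)N=Nb-11N. \tag{7}$$

### C. Step 3: Sensing Matrix Construction

**A small encoding.** For one block, let $\mathbf w$ list the bits of all $\mathbf z_B$, the comparisons that define the states, and the comparisons in (4). With an additional input $\mathbf a^\circ\in\mathbb F_2^{120\nu}$, put

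$$F(\mathbf w,\mathbf a^\circ)=(\mathbf D,\ \mathbf W\oplus\mathbf a^\circ).$$

By (4), the field $\rho_B$ is a sum modulo $2^{e_B}$ of $2^{r_B}$ terms. One term is $\mathbb 1\{B\text{ not selected}\}\,\mathbf z'_B$, read as an integer. Each of the others is $\mathbb 1\{B\text{ selected}\}$ times a comparison. Replace every $\rho_B$ by its chain encoding (2). This gives an encoding of $F$ whose number of output bits is

$$2+\sum_B\big(2^{r_B}e_B+128\big)=O\Big(\sum_{\ell=0}^{K-3}4^\ell\,4^{K-\ell}K\Big)=O(K^24^K).$$

Each of these bits has a branching program with $O(K)$ vertices. The program first reads the comparisons along the path to $B$, to decide whether $B$ is selected or split. It then either reads a bounded number of further bits, or evaluates one entry of (2) digit by digit, with a carry in $\{-1,0,1\}$.

Apply Lemma 2 to each output bit. The result is an encoding $\hat F$ of $F$ with $O(K^54^K)$ outputs and monomials in total. Every monomial has degree at most three and contains at most one entry of $\mathbf w$. The implied constants do not depend on $C$. Let $d_1$ be the number of masks of $\hat F$ plus the length of $\mathbf a^\circ$. Then $\hat F$ has $d_0+d_1$ outputs.

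**From the encoding to measurements.** Suppose that these $d_1$ bits are parities of the signal. By Lemma 1, each output of $\hat F$ is a known constant plus a sum $g_1\oplus\dots\oplus g_T$ of $T\ge1$ measurements. Replace this sum by its chain encoding

$$\big(g_i\oplus a'_i\oplus a'_{i-1}\big)_{i=1}^T,\qquad a'_0=a'_T=0, \tag{8}$$

with fresh masks for each output. If these masks are also parities, then every entry of (8) is a single measurement.

Let $d_2$ be the total number of masks used in (8). We obtain exactly $d_0+d_1+d_2$ measurements. This number is $O(K^54^K)$, so it is at most $b/4$ for large $C$.

**Supplying the masks.** Append two zero blocks, numbered $N+1$ and $N+2$. Divide the vector $\mathbf u_j$ of block $j$ into three parts,

$$\mathbf u_j=(\mathbf u_j^1,\mathbf u_j^2,\mathbf u_j^3),$$

of lengths $d_1$, $d_2$ and $b-r-d_1-d_2$. For each $j\le N$, apply the construction above to block $j$, with the following choices:

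- take $\mathbf a_j^\circ$ and the masks of $\hat F$ from $\mathbf u^1_{j+1}$;
- take the masks of (8) from $\mathbf u^2_{j+2}$.

Call the resulting measurements $\mathbf Y_j$. *The functions $g_i$ in $\mathbf Y_j$ involve only blocks $j$ and $j+1$.*

The sensing matrix consists of the rows for $\mathbf Y_1,\dots,\mathbf Y_N$ and the rows for the parities

$$\mathbf u_1^1,\quad\mathbf u_1^2,\quad\mathbf u_2^2,\quad\mathbf u_1^3,\dots,\mathbf u_N^3,\quad\mathbf H(\mathbf a_1^\circ,\dots,\mathbf a_N^\circ).$$

The columns of the padding coordinates are deleted. Comparing with (7) and using $n\ge b^2$, the number of rows is

$$m=Nb-11N+d_1+2d_2\le n+2b-\frac{11n}b\le n-\frac{9n}b. \tag{9}$$

### D. Step 4: Computation and Recovery

The decoder first computes the headers and tails. Summing each group (8) gives the outputs of $\hat F$. By property 1, these give $\mathbf D_j$ and $\mathbf W_j\oplus\mathbf a_j^\circ$ for all $j$. Applying $\mathbf H$ to the masked tails and adding the measured vector $\mathbf H(\mathbf a_1^\circ,\dots,\mathbf a_N^\circ)$ gives $\mathbf H(\mathbf W_1,\dots,\mathbf W_N)$. By Step 2, this determines every $\mathbf W_j$, and hence every $\mathbf a_j^\circ$.

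The decoder then recovers the blocks in order. All of $\mathbf u_1$ is measured directly, so Step 1 gives block 1. Suppose that blocks $1,\dots,j$ are known, where $j<N$. The three parts of $\mathbf u_{j+1}$ are obtained as follows.

- The input $(\mathbf w,\mathbf a^\circ_j)$ of $\hat F$ for block $j$ is known. Property 2 gives the masks of $\hat F$, and hence $\mathbf u^1_{j+1}$.
- If $j=1$, then $\mathbf u^2_{j+1}$ is measured directly. Otherwise, the functions $g_i$ in $\mathbf Y_{j-1}$ involve only known blocks, so (8) gives $\mathbf u^2_{j+1}$.
- The part $\mathbf u^3_{j+1}$ is measured directly.

Step 1 now gives block $j+1$. Thus every $\mathbf x\in\Sigma_k$ is recovered. Since $b=O(\varepsilon^{-2}\log^5(1/\varepsilon))$, the theorem follows from (9). ∎

**Remark 1 (Optimality).** Let $R(\delta)=\limsup_{n\to\infty}M(n,\lfloor\delta n\rfloor)/n$. Theorem 1 and Proposition 1 give

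$$\frac{c\,\varepsilon^2}{\log^5(1/\varepsilon)}\le1-R(1/2-\varepsilon)\le4\varepsilon^2\qquad(0<\varepsilon\le1/8).$$

Since $R$ is nondecreasing, $R(\delta)<1$ holds exactly when $\delta<1/2$.

**Remark 2 (Decoding complexity).** For fixed $\varepsilon$, the decoder performs one Gaussian elimination and a bounded amount of work per block. The only random choice in the construction is $\mathbf H$.

**Remark 3 (Noise and power).** Theorem 1 does not rely on infinite precision or on the rounding of ties. Every row is an integer vector plus a nonnegative vector $\mathbf v$. Here $\|\mathbf v\|_1\le b$, and the entries of $\mathbf v$ have a common even denominator at most $8b$.

Multiply $\mathbf v$ by $1+1/(16b^2)$. This raises $\langle\mathbf v,\mathbf x\rangle$ by at most $1/(16b)$, and by at least $1/(32b^2)$ if it was a half-integer. No output changes, and every quantizer input is now at least $1/(32b^2)$ from a decision boundary. Hence, for fixed $\varepsilon$ and $\sigma$, recovery also succeeds with probability tending to one under the $\mathcal N(0,\sigma^2/m)$ noise of [1].

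The entries can further be reduced modulo 2 into $[-1,1]$. For large $C$, each column has at most $112\nu N+2b\le m/2$ nonzero entries. The power constraint of [1], with $\tau^2=8$, is therefore met.

### E. Densities Below One Quarter

At lower densities, we use a GV syndrome as the supply of masks.

**Theorem 2.** *For every $\delta\in(0,1/4)$, there is $c(\delta)>0$ such that, for all sufficiently large $n$,*

$$M(n,\lfloor\delta n\rfloor)\le\big(h(2\delta)-c(\delta)\big)n .$$

*Proof.* We describe an initial segment of $\mathbf x$ by enumerative coding, and the remainder by a syndrome. The length of the segment depends on $\mathbf x$, so that it always removes nearly the same load from the syndrome.

Put $k=\lfloor\delta n\rfloor$, $\xi=2\delta/(1-2\delta)<1$, and

$$\lambda=\log(1/\xi),\qquad\alpha=\log(1+\xi),\qquad\alpha'=\log(1+\xi^2),\qquad\kappa=\frac{\alpha}{\alpha+2\lambda}.$$

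Then $\alpha'<\alpha$ and $h(2\delta)=\alpha+2\lambda\delta$. Let $V(\ell,w)$ be the number of binary words of length $\ell$ and weight at most $w$. The bound $V(\ell,w)\le(1+z)^\ell z^{-w}$, applied with $z=\xi$ and $z=\xi^2$, gives

$$\log V(\ell,2w)\le\alpha\ell+2\lambda w,\qquad\log V(\ell,w)\le\alpha'\ell+2\lambda w. \tag{10}$$

Choose a new block length $b$, and then $\gamma>0$, so that

$$(\alpha-\alpha')\kappa b\ge2\log(b+1)+3,\qquad\gamma(2^b+\alpha b)\le h(2\delta). \tag{11}$$

Let $N=\lfloor\gamma n\rfloor$ and $\Gamma=\alpha bN$. Implied constants below depend only on $\delta$.

**The initial segment.** Divide the first $Nb\le n$ coordinates into blocks of length $b$, with weights $w_1,\dots,w_N$. Let $J\in\{0,\dots,N\}$ be maximal subject to $\sum_{j\le J}(\alpha b+2\lambda w_j)\le\Gamma$. Each term lies between $\alpha b$ and $(\alpha+2\lambda)b$, so

$$\Gamma-(\alpha+2\lambda)b\le\sum_{j\le J}(\alpha b+2\lambda w_j)\le\Gamma,\qquad J\ge\kappa N-1. \tag{12}$$

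Number the words of length $b$ of each weight, starting from zero, and write these indices with $b$ binary digits. Let $\mathbf P\in\mathbb F_2^{Nb}$ list the indices of the first $J$ blocks, followed by zeros.

By (10), the index of block $j$ occupies at most $\alpha'b+2\lambda w_j+1$ digits. By (12), the weights therefore confine the support of $\mathbf P$ to a known set of size at most

$$\Gamma-(\alpha-\alpha')\kappa bN+N+O(1).$$

There are at most $(b+1)^N$ weight sequences. A union bound gives a binary matrix $\mathbf H_1$ with

$$m_1=\Gamma-(\alpha-\alpha')\kappa bN+N+N\log(b+1)+O(1)$$

rows such that the weights and $\mathbf H_1\mathbf P$ always determine $\mathbf P$.

**The remainder.** Put $s_j=w_1+\dots+w_j$. Two candidates for the last $n-Jb$ coordinates differ in at most $2(k-s_J)$ places. By (10) and (12), the number of possible differences is at most $2^{h(2\delta)n-\Gamma+O(1)}$. At most $(n+1)^2$ pairs $(J,s_J)$ occur. Another union bound gives a binary matrix $\mathbf H_2$ with $m_2$ rows, where

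$$h(2\delta)n-\Gamma\le m_2\le h(2\delta)n-\Gamma+O(\log n),$$

such that the first $J$ blocks and $\mathbf H_2\mathbf x$ always determine $\mathbf x$.

**The measurements.** For $j\le N$ and each nonempty subset $I$ of block $j$, define

$$g_{j,I}=\mathbb 1\{j\le J\}\prod_{i\in I}x_i .$$

We have $j\le J$ exactly when $s_j\le T_j$, where $T_j=\lfloor\alpha b(N-j)/(2\lambda)\rfloor$. For sufficiently small $\eta>0$, depending on $n$,

$$g_{j,I}=S\left(\Big(\frac12+\eta\Big(T_j+\frac12\Big)\Big)\frac{|\mathbf x_I|}{|I|}-\eta s_j\right).$$

Indeed, if $\mathbf x_I$ is all ones, the argument is $1/2+\eta(T_j+1/2-s_j)$. Otherwise, it tends to a point of $[0,1/2)$ as $\eta\to0$. The argument is linear in $\mathbf x$, so $g_{j,I}$ is a measurement.

By (11), there are at most $2^bN\le m_2$ of these functions. Collect them in a vector $\mathbf g\in\mathbb F_2^{m_2}$, padded with zeros. Each digit of an index is a polynomial over $\mathbb F_2$ in its block. It has no constant term, because the zero word has index zero. Hence $\mathbf P=\mathbf G\mathbf g$ for a fixed binary matrix $\mathbf G$.

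We measure

$$\mathbf Y=\mathbf g\oplus\mathbf H_2\mathbf x,\qquad\mathbf Z=\mathbf H_1\mathbf G\mathbf H_2\mathbf x,$$

together with $S(w_j/2^i)$ for $j\le N$ and $0\le i<\lceil\log(b+1)\rceil$.

**Recovery.** The bit $S(w_j)$ is the lowest binary digit of $w_j$. For $i\ge1$, the bit $S(w_j/2^i)$ is the sum modulo 2 of digits $i$ and $i-1$. Thus the decoder knows the weights and $J$.

Next, $\mathbf H_1\mathbf G\mathbf Y\oplus\mathbf Z=\mathbf H_1\mathbf P$ gives the first $J$ blocks. These determine all of $\mathbf g$, since $g_{j,I}=0$ for $j>J$. Finally, $\mathbf Y\oplus\mathbf g=\mathbf H_2\mathbf x$ gives the remainder.

By (11), the total number of measurements is

$$m_1+m_2+N\lceil\log(b+1)\rceil\le h(2\delta)n-N+O(\log n).$$

We may therefore take $c(\delta)=\gamma/2$. ∎

**Remark 4 (Scope of Theorem 2).** The measurement map is not additive, so Theorem 2 does not yield error-correcting codes beyond the GV bound. Its decoder includes syndrome decoding of a random code, and we claim neither efficiency nor noise tolerance for it.

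## IV. Numerical Example

Table I compares the asymptotic rates $m/n$ at four densities. The lattice entries in the first two rows are GV rates. Those in the last two rows are optimal among lattice matrices, by Proposition 1. The gaps proved here are far too small to appear in a simulation, so the last column records only strict inequalities.

**Table I. Measurement rates for the noiseless recovery of all binary signals**

| $\delta=k/n$ | Counting lower bound | Best known lattice rate | Real matrices |
|---|---|---|---|
| 0.1 | 0.469 | $h(0.2)\approx0.722$ | $<h(0.2)$ |
| 0.2 | 0.722 | $h(0.4)\approx0.971$ | $<h(0.4)$ |
| 0.3 | 0.881 | 1 | $<1$ |
| 0.4 | 0.971 | 1 | $<1$ |

## V. Conclusion

We showed that noiseless one-bit sawtooth measurements of binary signals are strictly more powerful than syndromes. Real sensing matrices give constant-factor compression at every fixed density below $1/2$, twice the limit for lattice matrices. Near that density, their saving is optimal up to a polylogarithmic factor. They also improve on the GV rate at every fixed density below $1/4$.

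We have not determined $R(\delta)$ exactly, and in particular we do not know whether it equals $h(\delta)$. Larger signal alphabets and sublinear sparsity are not addressed by these results.
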